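# REPETITIONS IN FOURIER–MOTZKIN ELIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eliminating $x=(x_1,\ldots,x_n)$ from $m$ inequalities $Ax+By\geq d$ by the Fourier–Motzkin Method, with no deletions, produces every extreme vector of the cone

$$wA=0,\qquad w\geq 0 .$$

We ask how many times one extreme vector is produced.

For $n\geq3$ the number is at most $4((n+1)/4)^{2^n}$, and this is attained when $n+1$ is a power of $2$. If $A$ has independent standard normal entries and $n\to\infty$, a typical extreme vector is produced $((\tfrac14-o(1))n)^{2^n}$ times, in every order of elimination. If $n\leq\rho m$ with $\rho<\frac12$ fixed and $m\to\infty$, then with probability tending to $1$ such a matrix yields $4((\tfrac14-o(1))m)^{2^n}$ inequalities in every order. Thus the standard worst-case bound has the right base for random matrices too. Two applications to rules for deleting inequalities are given.

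## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix. The elimination of $x$ from

$$Ax+By\geq d \tag{1.1}$$

by the Fourier–Motzkin Method gives inequalities $wBy\geq wd$, where $w$ runs through a list $F$ of elements of the cone

$$C=\{w\mid wA=0,\ w\geq0\}.$$

Kohler [8] showed that one vector from each extreme half-line of $C$ is enough, and that $F$ meets all of these half-lines. After his Theorem 5.2 he remarks that he could not exclude the possibility that $F$ meets one of them twice. A small example shows that it can. Our problem is the one which then arises:

> Given an extreme vector $w$ of $C$, let $\mu(w)$ be the number of entries of $F$ on its half-line. How large can $\mu(w)$ be, and how large is it for a typical $A$?

The two parts have nearly the same answer. Put

$$U_n(t)=4\,(t/4)^{2^n}. \tag{1.2}$$

The standard upper bound on the length of $F$ is $U_n(m)$, for $m\geq4$. In Section 2 we observe that $\mu(w)\leq U_n(n+1)$ for $n\geq3$. In Section 3 we show that both bounds are attained when the argument of $U_n$ is a power of $2$ and $n<m$, and that they are nearly attained for the other values of $m>n$.

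Section 4 bounds the length of $F$ from below, for generic $A$, in terms of the halfspace depth of the origin among the rows. Section 5 gives a criterion under which a few eliminations make this depth very large, even if it was $1$ at the start. In Section 6 we deduce the main results. They concern matrices with independent standard normal entries, and each holds for all $n!$ orders of elimination at once.

1. Given that a specified set of $n+1$ rows is the support of an extreme vector $w$, with probability tending to $1$ as $n\to\infty$,
$$U_n\big((1-5/\log n)\,n\big)\leq\mu(w)\leq U_n(n+1).$$
2. If $n\leq\rho m$ with $\rho<\frac12$ fixed, then with probability tending to $1$ as $m\to\infty$ the length of $F$ lies between $U_n((1-5/\log m)\,m)$ and $U_n(m)$.

Earlier work is discussed in Section 7. In Section 8 we show that, in the setting of (2), the growth remains doubly exponential when repeated vectors are deleted. We also give degenerate matrices on which it survives the quicker of Kohler's two deletion rules as well.

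Logarithms are natural unless a base is shown, and $|\cdot|$ applied to a vector is Euclidean length.

## 2. THE LIST OF MULTIPLIERS

Let $h_1,\ldots,h_n$ be the columns of $A$ in the order of elimination. Multipliers are row vectors. Let $F_0$ be the list of unit vectors $e_1,\ldots,e_m$. With $h=h_{l+1}$, the list $F_{l+1}$ consists of

(A) every entry $u$ of $F_l$ with $uh=0$;

(B) for every pair of entries $u,v$ of $F_l$ with $uh>0>vh$, the point $u\circ v=v\circ u$ at which the segment between them meets the hyperplane $\{w\mid wh=0\}$.

Repetitions are retained. Up to positive scalars, $F=F_n$ is the list of rows of Kohler's matrix $M^n\cdots M^1$. We write $N_l$ for the length of $F_l$. An entry of $F_l$ is nonnegative, has sum $1$, and has at most $2^l$ nonzero components. Note also that

$$U_0(t)=t,\qquad U_{l+1}(t)=U_l(t)^2/4,\qquad U_j(U_l(t))=U_{j+l}(t).$$

**Example**

Take

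$$A=\begin{bmatrix}1&1&0\\1&-2&0\\-1&0&1\\-1&0&-1\end{bmatrix}.$$

Up to scalars, $F_1$ consists of $e_1+e_3$, $e_1+e_4$, $e_2+e_3$, $e_2+e_4$, in which $x_2$ has coefficients $1,1,-2,-2$. So $F_2$ consists of

$$(2,1,3,0),\quad(2,1,2,1),\quad(2,1,1,2),\quad(2,1,0,3),$$

in which $x_3$ has coefficients $3,1,-1,-3$. The list $F_3$ consists of four copies of $(4,2,3,3)$.

**Lemma 2.1**

(i) If $t\geq\max(m,4)$ then $N_n\leq U_n(t)$.

(ii) If $w$ is an extreme vector with support $S$, then $\mu(w)$ is the length of the list produced from the rows in $S$ alone. Hence $\mu(w)\leq U_n(n+1)$ for $n\geq3$.

**Proof:**

If $z$ entries are of type (A), then $N_{l+1}\leq z+(N_l-z)^2/4\leq\max(N_l,N_l^2/4)$. This gives (i) by induction.

The support of $u\circ v$ is the union of the supports of $u$ and $v$. So the entries of $F_n$ supported within $S$ are exactly those produced from the rows in $S$. They are all multiples of $w$, and $|S|\leq n+1$, by [8, Lemma 4.1 and Theorem 5.3].

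Q.E.D.

We call $A$ *generic* if its entries are algebraically independent over $\mathbb Q$. A matrix with independent normal entries is generic with probability $1$. The components of the entries of $F_l$ lie in the field generated by the entries of $h_1,\ldots,h_l$. Therefore (A) never occurs for generic $A$.

## 3. THE WORST CASE

To attain the bound we must split the list exactly in half at every step, although its entries may coincide in large numbers. The following construction does so.

**Theorem 3.1**

Let $m\geq4$ and $1\leq n<m$. There is a rational $m\times n$ matrix for which

$$N_n\geq U_n(m-7/m),$$

and for which $N_n=U_n(m)$ if $m$ is a power of $2$. When $m=n+1$, all entries of its list $F_n$ are the same extreme vector.

**Proof:**

Working backwards from $\lambda_n$, choose rationals $\lambda_0,\ldots,\lambda_n\in(0,\frac14]$ with $3\lambda_l\leq\lambda_{l+1}^2$. Write $u(T)=\sum_{i\in T}u_i$. We choose the columns one at a time, and maintain a partition of $\{1,\ldots,m\}$ into $l+1$ blocks with three properties.

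(i) For each block $T$, all entries $u$ of $F_l$ have the same mass $u(T)=p_T>0$.

(ii) Each entry has a *label* in each block $T$. This is an element of $T$, and the mass of the entry on the rest of $T$ is at most $\lambda_l^2p_T$.

(iii) All choices of one label per block occur equally often in $F_l$.

For $l=0$, give $e_i$ the label $i$.

Given $F_l$ with $l<n$, split a largest block $T$ into parts $T',T''$ whose sizes differ by at most one. Put $\lambda=\lambda_l$ and $p=p_T$. Let $h_{l+1}$ equal $\lambda$ on $T'$, $\lambda-1$ on $T''$, and $0$ elsewhere. Then

$$uh_{l+1}=\lambda p-u(T''),$$

which by (ii) is positive if the label of $u$ lies in $T'$ and negative if it lies in $T''$.

Let $u$ be of the first kind and $v$ of the second, and write $x=u\circ v=(1-s)u+sv$. Then $x(T'')=\lambda p$ and $x(T')=(1-\lambda)p$, so (i) persists. Also $s(1-\lambda^2)p\leq\lambda p$, so $s\leq2\lambda$.

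Give $x$ the label of $v$ in $T''$ and the labels of $u$ in all other blocks. Then (iii) persists. The mass of $x$ off its label is at most $2\lambda^2p$ in $T''$, at most $\lambda^2p$ in $T'$, and at most $(\lambda^2+s)p_S$ in any other block $S$. In each case this is at most $3\lambda$ times the mass of the block, so (ii) persists.

By (iii),

$$N_{l+1}=N_l^2\,\frac{|T'||T''|}{|T|^2}=(1-\beta_l)\frac{N_l^2}4,$$

where $\beta_l=0$ if $|T|$ is even and $\beta_l=|T|^{-2}$ if $|T|$ is odd. Hence

$$N_n=U_n(m'),\qquad m'=m\prod_{l<n}(1-\beta_l)^{2^{-l-1}}.$$

If $m$ is a power of $2$, every $\beta_l$ is zero. In general $|T|\geq\max(2,m/(l+1))$, so $\beta_l\leq\min(\frac19,(l+1)^2/m^2)$ and

$$\log\frac m{m'}\leq\frac9{8m^2}\sum_{j\geq1}\frac{j^2}{2^j}<\frac7{m^2}.$$

Thus $m'\geq m-7/m$.

If $m=n+1$, the final blocks are single elements, and by (i) all entries of $F_n$ coincide. Since $F_n$ meets every extreme half-line of $C$ [8, Theorem 5.1], this vector is extreme.

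Q.E.D.

## 4. DEPTH

For $l<n$ let $D_l$ be the least number of entries $u$ of $F_l$ with $uc>0$, as $c$ ranges over the nontrivial linear combinations of $h_{l+1},\ldots,h_n$. Thus $D_0$ is the least number of rows of $A$ in an open halfspace bounded by a hyperplane through the origin. For generic $A$ this is the halfspace depth, or Tukey depth, of the origin.

**Theorem 4.1**

Let $A$ be generic. Then $D_{l+1}\geq D_l(D_l+1)/2$ for $l\leq n-2$, and

$$N_n\geq U_{n-l}(2D_l),\qquad 0\leq l<n. \tag{4.1}$$

**Proof:**

Put $h=h_{l+1}$ and $D=D_l$, and let $c$ be a nontrivial combination of the later columns. For an entry $u$ of $F_l$ put $r(u)=uc/|uh|$. Below, $u$ denotes entries with $uh>0$ and $v$ denotes entries with $vh<0$. We have $(u\circ v)c>0$ exactly when $r(u)+r(v)>0$.

The definition of $D$, applied to $c-th$, gives

$$\#\{u\mid r(u)>t\}+\#\{v\mid r(v)>-t\}\geq D\qquad\text{for all real }t.$$

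Applied to $h$, it shows that there are at least $D$ entries $u$. Number them so that $r(u_1)\geq r(u_2)\geq\cdots$. Taking $t=r(u_j)$, we find at least $D-j+1$ entries $v$ with $r(u_j)+r(v)>0$. Summing over $j\leq D$ proves the first assertion.

In particular $2D_{l+1}\geq U_1(2D_l)$. Also $N_n\geq D_{n-1}^2=U_1(2D_{n-1})$, and (4.1) follows.

Q.E.D.

For generic $A$ with $m\geq4$ we therefore have

$$U_n(2D_0)\leq N_n\leq U_n(m).$$

Neither bound is affected by the order of elimination, and $D_0\geq2$ already forces doubly exponential growth. But the support of an extreme vector has $D_0=1$. To reach our problem we must show that elimination itself creates depth.

## 5. A CRITERION FOR MAXIMAL GROWTH

Throughout this section $m$ is sufficiently large. We need the following notation.

(i) Put $k=\lceil2\log_2\log m\rceil$ and $L=2^k$, so that $\log^2m\leq L\leq2\log^2m$.

(ii) Put $\delta_1=L^{-12}$, $\delta_{t+1}=\delta_t^{2k+2}$ and $\eta=\delta_4$. Then $\log(1/\eta)=O(k^4)$.

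(iii) Divide the unit sphere of $\mathbb R^k$ into the Voronoi *cells* of a maximal $\eta/4$-separated set. Each cell $Q$ has diameter at most $\eta/2$ and contains a cap of radius $\eta/8$. Its normalized measure $\sigma(Q)$ is therefore at least $(\eta/24)^k=m^{-o(1)}$.

(iv) Let $\xi_i\in\mathbb R^k$ consist of the $i$th entries of $h_1,\ldots,h_k$, and put $\theta_i=\xi_i/|\xi_i|$.

Consider four conditions on $A$ and a positive vector $w\in\mathbb R^m$.

**(a)** $|\xi_i|\leq L$ for all $i$.

**(b)** For each $l<k$, each of the inequalities $uh_{l+1}\geq L^{-2}$ and $uh_{l+1}\leq-L^{-2}$ holds for at least $(\frac12-\frac1L)N_l$ entries $u$ of $F_l$.

**(c)** At most $m/L^3$ components of $w$ are less than $L^{-4}$, and $|wc|\leq m^{-1/10}\sum_iw_i|c_i|$ for every $c$ in the column space of $A$.

**(d)** There are a number $Z\in(0,mL]$ and an assignment of the rows to cells such that every point of the cell of row $i$ is within $\eta$ of $\theta_i$, and such that, with $\omega_i=w_i|\xi_i|/Z$,

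$$\Big|\sum_{i\text{ assigned to }Q}\omega_i-\sigma(Q)\Big|\leq m^{-1/10}\sigma(Q)\qquad\text{for every }Q.$$

Provided (A) does not occur, condition (b) has two consequences for $l\leq k$, each of which uses (b) only at the steps before $l$. First, $N_{j+1}\geq(1-2/L)^2N_j^2/4$ for $j<l$, so

$$N_l\geq U_l\big((1-2/L)^2m\big). \tag{5.1}$$

Second, both signs occur in at least a third of the entries at each step. The proportion of entries whose support contains a given row is therefore at most tripled by a step, so that

$$\text{each row occurs in a proportion at most }3^l/m\leq L^2/m\text{ of }F_l. \tag{5.2}$$

**Theorem 5.1**

Let $k<n<m$, let $A$ be generic, and suppose that (a)–(d) hold for some $w$. Then

$$N_n\geq U_n\big((1-5/\log m)\,m\big).$$

The proof consists of estimating $D_k$. Fix a nontrivial combination $c$ of $h_{k+1},\ldots,h_n$, and use the norm $\|c\|=Z^{-1}\sum_iw_i|c_i|$. Adding a combination of $h_1,\ldots,h_k$ to $c$ does not alter $uc$ for $u$ in $F_k$. Since $A$ has rank $n$, after such an addition and a positive scaling we may assume that

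$$\|c\|=1\leq\Big\|c-\sum_{j\leq k}b_jh_j\Big\|\qquad\text{for all }b\in\mathbb R^k. \tag{5.3}$$

We first find two or three rows which nearly cancel in the first $k$ columns and leave a positive amount in $c$. We then show that these rows determine the sign of $uc$ for a great many entries $u$.

Put $\hat c_i=c_i/|\xi_i|$. A *sample* is a pair $(y,\psi)$ with $y\in\mathbb R^k$, $0<|y|\leq1$, and $\psi=|y|\hat c_i$ for some row $i$ assigned to the cell of $y/|y|$.

**Lemma 5.2**

There are two or three samples $(y_a,\psi_a)$ such that

$$\sum_ay_a=0,\qquad\sum_a\psi_a>\frac1L\Big(1+\sum_a|\psi_a|\Big).$$

**Proof:**

Suppose not. To *draw* at $y$ means to choose a row $I$ assigned to the cell of $y/|y|$, with probability proportional to $\omega_I$, and to put $\psi(y)=|y|\hat c_I$.

Let $y$ be random, with a rotation-invariant law and $0<|y|\leq1$. Then $I$ is independent of $|y|$, and by (d)

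$$|\Pr(I=i)-\omega_i|\leq2m^{-1/10}\omega_i. \tag{5.4}$$

We have $\sum\omega_i|\hat c_i|=1$, and $|\sum\omega_i\hat c_i|\leq m^{-1/10}$ by (c). So $E|\psi(y)|\leq2$ and $|E\psi(y)|\leq3m^{-1/10}$.

Now let two or three such random vectors $y_a$ have sum zero, and put $X=\sum\psi(y_a)$. Our supposition gives $E\max(X,0)\leq7/L$. Hence

$$E|X|=2E\max(X,0)-EX\leq15/L. \tag{5.5}$$

Choose a uniform unit vector $y$ and, independently, a uniform orthonormal basis $f_1,\ldots,f_k$. Write $y=\sum\beta_jf_j$ and $s_j=\beta_1f_1+\cdots+\beta_jf_j$. Draw independently at the $4k$ vectors $\pm s_j,\pm f_j$. At $\beta_jf_j$, use the row drawn at whichever of $\pm f_j$ has the same direction. Put $s_0=0$ and $\psi(s_0)=0$. Then

$$\begin{aligned}\psi(s_j)-\psi(s_{j-1})-\beta_j\psi(f_j)={}&[\psi(s_j)+\psi(-s_j)]\\&-[\psi(s_{j-1})+\psi(\beta_jf_j)+\psi(-s_j)]\\&+\max(-\beta_j,0)\,[\psi(f_j)+\psi(-f_j)],\end{aligned}$$

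and (5.5) applies to each bracket.

Let $I$ be the row drawn at $s_k=y$, and put $b=\sum\psi(f_j)f_j$. Summing over $j$ gives $E|\hat c_I-y\cdot b|\leq45k/L$. Since $|y-\theta_I|\leq\eta$ and $E|b|\leq2k$,

$$E|\hat c_I-\theta_I\cdot b|\leq45k/L+2k\eta<\tfrac12.$$

But $b$ is independent of $I$. For each fixed $b$, (5.4) and (5.3) give

$$E|\hat c_I-\theta_I\cdot b|\geq\tfrac12\Big\|c-\sum b_jh_j\Big\|\geq\tfrac12,$$

a contradiction.

Q.E.D.

**Lemma 5.3**

At least $N_k/(Lm)^4$ entries $u$ of $F_k$ satisfy $uc>0$.

**Proof:**

Take the samples of Lemma 5.2 and put $W=1+\sum|\psi_a|$. For a row vector $x$ let

$$z(x)=(xh_1,\ldots,xh_k,\;xc/W)\in\mathbb R^{k+1}.$$

*Padding.* Let $l<k$ and $h=h_{l+1}$. Call an entry $u$ of $F_l$ *ordinary* if $|uh|\geq L^{-2}$ and $|z(u)|\leq L^9$.

Since $\sum w_i|c_i|=Z\leq mL$, condition (c) shows that at most $2m/L^3$ rows have $|c_i|>L^8$. By (5.2), a proportion at most $2/L$ of the entries use any such row. The others have $|z(u)|\leq L+L^8$ by (a). So by (b) there are at least $N_l/3$ ordinary entries with each sign of $uh$.

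Let $x$ be a positive multiple of an entry of $F_l$. To *pad* $x$ is to add to it the multiple of an ordinary entry of opposite sign which cancels $xh$. The result is a positive multiple of an entry of $F_{l+1}$, and $z(x)$ moves by at most $L^{11}|xh|$. If we pad $qN_l$ entries in all possible ways, each pair is obtained at most twice. We thus obtain at least $qN_l^2/6\geq qN_{l+1}/2$ entries of $F_{l+1}$.

*Targets.* Say that $z\in\mathbb R^{k+1}$ is $(\varepsilon,q)$-*represented* in $F_l$ if at least $qN_l$ entries have a positive multiple $x$ with $|z(x)-z|\leq\varepsilon$. We call these $x$ its representatives.

For $l=0,\ldots,k$ we maintain numbers $\varepsilon,q$ and targets $z_1,\ldots,z_t$, with $1\leq t\leq3$, such that

- each target is $(\varepsilon,q)$-represented in $F_l$ and has its first $l$ coordinates zero;
- $\sum|z_a|\leq4$;
- $\sum z_a$ has its first $k$ coordinates zero and its last coordinate greater than $1/L$;
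- $\varepsilon\leq\delta_t$.

For $l=0$ take $z_a=(y_a,\psi_a/W)$, $\varepsilon=\eta$ and $q=1/m$. A representative of $z_a$ is $|y_a|e_i/|\xi_i|$, where $i$ is the row of the sample.

To pass to $l+1$, put $\delta=\delta_t$ and let $\alpha_a$ be coordinate $l+1$ of $z_a$. Then $\sum\alpha_a=0$.

*Case A: every $|\alpha_a|\leq\varepsilon/\delta$.* Replace each $\alpha_a$ by zero and pad all representatives. The new error is at most

$$\varepsilon+\varepsilon/\delta+2L^{11}\varepsilon/\delta\leq\varepsilon/\delta^2 .$$

So we replace $(\varepsilon,q)$ by $(\varepsilon/\delta^2,q/2)$.

*Case B: the largest $|\alpha_a|$, say $|\alpha_1|$, exceeds $\varepsilon/\delta$.* Then $t\geq2$. Since $t\leq3$, every other $\alpha_a$ is zero or has sign opposite to $\alpha_1$. So the numbers $\kappa_a=|\alpha_a/\alpha_1|$, $a\geq2$, have sum $1$. Take the $t-1$ new targets

$$z_a+\kappa_az_1,\qquad a\geq2.$$

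Their coordinate $l+1$ is zero, their sum is unchanged, and the sum of their lengths has not increased.

If $|\alpha_a|\leq\varepsilon$, then $\kappa_a\leq\delta$. Padding the representatives of $z_a$ represents the new target in proportion $q/2$, with error at most $\varepsilon+2L^{11}\varepsilon+4\delta$.

If $|\alpha_a|>\varepsilon$, let $x_a$ and $x_1$ be any representatives of $z_a$ and $z_1$. Then $x_ah$ and $x_1h$ have opposite signs, and $\kappa=|x_ah|/|x_1h|$ satisfies

$$|\kappa-\kappa_a|\leq\frac{2\varepsilon}{\varepsilon/\delta-\varepsilon}\leq4\delta.$$

So $x_a+\kappa x_1$ represents the new target with error at most $3\varepsilon+16\delta$. There are at least $q^2N_l^2\geq q^2N_{l+1}$ such pairs of entries.

In Case B we may therefore replace $(\varepsilon,q)$ by $(L^{12}\delta,q^2)$.

It remains to check that $\varepsilon\leq\delta_t$ persists. When the number of targets first equals $t$, we have $\varepsilon\leq L^{12}\delta_{t+1}\leq\delta_t^{2k+1}$. At most $k$ steps of Case A follow, each dividing $\varepsilon$ by $\delta_t^2$. So the bound holds.

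Case B occurs at most twice, so at the end $q\geq(2^{-k}/m)^4$. Some final target has last coordinate greater than $1/(3L)>\delta_1\geq\varepsilon$. All of its representatives satisfy $xc>0$.

Q.E.D.

**Proof of Theorem 5.1:**

Since $c$ was arbitrary, Lemma 5.3 and (5.1) give $D_k\geq U_k(m')$, where

$$m'=(1-2/L)^2(Lm)^{-4/L}\,m\geq(1-5/\log m)\,m.$$

By Theorem 4.1, $N_n\geq U_{n-k}(2D_k)\geq U_n(m')$.

Q.E.D.

## 6. RANDOM MATRICES

In both theorems of this section $A$ is an $m\times n$ matrix with independent standard normal entries.

**Theorem 6.1**

Let $m>n$ and let $S$ be a fixed set of $n+1$ rows. Condition on the event that $S$ is the support of an extreme vector $w$. With conditional probability tending to $1$ as $n\to\infty$, uniformly in $m$, every order of elimination gives

$$U_n\big((1-5/\log n)\,n\big)\leq\mu(w)\leq U_n(n+1).$$

Every extreme vector of a generic matrix has exactly $n+1$ nonzero components. So the expected number of extreme half-lines which violate these bounds is a vanishing fraction of the expected number of all of them.

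**Theorem 6.2**

Fix $\rho<\frac12$ and let $1\leq n\leq\rho m$. With probability tending to $1$ as $m\to\infty$, uniformly in $n$, every order of elimination gives

$$U_n\big((1-5/\log m)\,m\big)\leq N_n\leq U_n(m).$$

The constant $\frac12$ cannot be increased. By Wendel's theorem [14], $C=\{0\}$ with probability $2^{1-m}\sum_{j<n}\binom{m-1}j$. This tends to $1$ when $n/m$ stays above a constant greater than $\frac12$, and $F$ is then empty.

The upper bounds are Lemma 2.1. For the lower bounds we verify the criterion of Section 5, whose notation we keep.

**Lemma 6.3**

Let $m$ be large, and fix $w$ with $0<w_i\leq\log m$ and $\sum w_i\geq m/2$. Let $g_1,\ldots,g_k$ be independent standard normal columns. Suppose either that $h_l=g_l$ for all $l\leq k$, or that each $h_l$ is the orthogonal projection of $g_l$ on $w^\perp$. Outside an event of probability at most $\exp(-\frac13\log^2m)$, conditions (a), (b), (d) hold and $|wg_l|\leq|w|\log m$ for all $l\leq k$.

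**Proof:**

Let $\gamma_i$ be row $i$ of $(g_1,\ldots,g_k)$. Outside an event of probability at most $2k(m+1)\exp(-\frac12\log^2m)$, all entries of the $g_l$ and all the numbers $wg_l/|w|$ are at most $\log m$ in absolute value. Since $|w|\geq\sqrt m/2$, we then have

$$|\xi_i-\gamma_i|\leq m^{-1/3}\qquad\text{for all }i, \tag{6.1}$$

and (a) follows.

For (b), note that an entry of $F_l$ with $l<k$ has at most $L$ nonzero components. It is thus not a multiple of $w$, and almost surely (A) does not occur. Condition on $g_1,\ldots,g_l$, and suppose that (b) holds at the earlier steps.

Each entry $u$ of $F_l$ has $|u|\geq L^{-1/2}$, so $ug_{l+1}\geq2L^{-2}$ with probability at least $\frac12-\frac1{2L}$. By (5.2), changing one component of $g_{l+1}$ changes the proportion of such entries by at most $L^2/m$. By the bounded differences inequality [10], this proportion falls below $\frac12-\frac1L$ with probability at most $\exp(-m/(2L^6))$. The same holds for the other sign. By (6.1), $|uh_{l+1}-ug_{l+1}|\leq m^{-1/3}\leq L^{-2}$, which gives (b).

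For (d), assign row $i$ to the cell of $\gamma_i/|\gamma_i|$ if $|\gamma_i|\geq m^{-1/4}$, and to the cell of $\theta_i$ otherwise. The requirement on distances follows from (6.1), because $2m^{-1/12}\leq\eta/2$. Put

$$Z=E|\gamma_1|\sum w_i\in[m/3,\,mL],\qquad X_Q=\sum_{\gamma_i/|\gamma_i|\in Q}w_i|\gamma_i|.$$

Then $EX_Q=\sigma(Q)Z$, and $X_Q$ is a sum of $m$ independent terms of subgaussian norm $O(L)$. By Hoeffding's inequality, all $m^{o(1)}$ cells satisfy $|X_Q-EX_Q|\leq m^{3/4}$, outside an event of probability at most $\exp(-m^{1/3})$.

The sum of $w_i|\xi_i|$ over the rows assigned to $Q$ differs from $X_Q$ by $O(m^{3/4}\log m)$. Both errors are negligible beside $m^{-1/10}\sigma(Q)Z\geq m^{9/10-o(1)}$.

Q.E.D.

There are at most $m^k$ ordered choices of the first $k$ columns, and

$$m^k\exp(-\tfrac13\log^2m)\leq\exp(-\tfrac14\log^2m). \tag{6.2}$$

This is what allows us to treat all orders together.

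**Proof of Theorem 6.1:**

By Lemma 2.1 we may take $m=n+1$. We are then conditioning on the rows having a positive dependency.

Consider first a different model. Choose $w$ with independent components, each the absolute value of a standard normal variable. Then choose $n$ independent standard normal columns in $w^\perp$. By the normal tail bound and Hoeffding's inequality, $w$ satisfies the hypotheses of Lemma 6.3 and the first part of (c) outside an event of probability $o(1/m)$. The second part of (c) holds because $wA=0$. By (6.2), conditions (a)–(d) hold in every order, outside an event of probability $o(1/m)$.

To compare the two models, write $A=HR$, where $H$ has orthonormal columns and $R$ is upper triangular with positive diagonal. In both models $H$ is a uniform frame conditioned on having a positive normal vector, and $R$ is independent of $H$. The entries of $R$ are independent, and those above the diagonal are standard normal. The diagonal entries have chi distributions, with $n+1,\ldots,2$ degrees of freedom in the conditioned model and $n,\ldots,1$ in the other.

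Let $\chi_j$ be the mean of the chi distribution with $j$ degrees of freedom, so that $\chi_j\chi_{j+1}=j$. The conditioned model has the positive density $\det R/(\chi_1\cdots\chi_n)$ with respect to the other. The second moment of this density is

$$\prod_{j=1}^n\frac j{\chi_j^2}=\frac{\chi_{n+1}}{\chi_1}\leq2\sqrt m .$$

Because the density is positive, $A$ is almost surely generic in the second model too. There the conclusion of Theorem 5.1 fails, for some order, with probability $o(1/m)$. By the Cauchy–Schwarz inequality it fails in the conditioned model with probability $o(1)$.

Q.E.D.

**Proof of Theorem 6.2:**

If $n\leq k$, adjoin $k-n$ further normal columns. The result then follows from Lemma 6.3, (6.2) and (5.1). So let $n>k$.

We claim that there is $\tau=\tau(\rho)>0$ such that, with probability tending to $1$,

$$\sum_i\max((Ax)_i,0)\geq\tau m,\qquad\sum_i|(Ax)_i|\leq3m\qquad\text{whenever }|x|=1. \tag{6.3}$$

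The second inequality follows from the usual bound $3\sqrt m$ on the operator norm of $A$.

For the first we use Gordon's comparison inequality [4]. For compact $V\subset\mathbb R^m$, and standard normal $\zeta\in\mathbb R$, $g\in\mathbb R^m$, $g'\in\mathbb R^n$ independent of each other and of $A$, it gives

$$E\min_{|x|=1}\max_{v\in V}\,(vAx+|v|\zeta)\geq E\min_{|x|=1}\max_{v\in V}\,(v\cdot g+|v|\,g'\cdot x).$$

Take $V=\{v\in[0,K]^m\mid|v|\leq\sqrt m\}$. The vector with components $v_i=\min(\sqrt2\max(g_i,0),K)$ lies in $V$ with probability tending to $1$. For this vector $v\cdot g/m$ converges to a constant, which tends to $1/\sqrt2$ as $K\to\infty$. Also $\sqrt m\,E|g'|\leq\sqrt\rho\,m$. So for a suitable constant $K$ the right side is at least a positive constant times $m$.

The same is then true of $E\Phi$, where $\Phi=\min_x\max_vvAx$, since the term $|v|\zeta$ contributes at most $\sqrt m$. As a function of $A$, $\Phi$ is $\sqrt m$-Lipschitz, so its variance is at most $m$. Finally $vAx\leq K\sum_i\max((Ax)_i,0)$ for $v\in V$. This proves the claim.

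Let $P$ be the box $[1,1+3/\tau]^m$. Under (6.3), each $x$ has some $w\in P$ with $wAx\geq0$. By separation, some $w\in P$ satisfies $wA=0$.

For each ordered choice of the first $k$ columns, let $w$ be the shortest vector of $P$ which annihilates the *other* $n-k$ columns. If there is none, take $w=(1,\ldots,1)$. This $w$ is independent of the first $k$ columns. By Lemma 6.3 and (6.2), with probability tending to $1$ every choice satisfies (a), (b), (d) and $|wh_l|\leq|w|\log m$ for $l\leq k$.

If (6.3) holds as well, then for $c=Ax$ with $|x|=1$,

$$|wc|\leq\sqrt k\,|w|\log m\leq m^{1/2+o(1)},\qquad\sum w_i|c_i|\geq\tau m.$$

So (c) holds, and Theorem 5.1 applies in every order.

Q.E.D.

## 7. COMPARISON WITH EARLIER WORK

The bound $N_n\leq U_n(m)$ is standard; a recent statement is [7, Proposition 1]. It is also well known that the worst case of the method is doubly exponential; see Weispfenning [13] and the discussion in [11]. No novelty is claimed for these facts, or for the mere occurrence of repetitions. We know of no earlier proof that $U_n(m)$ is attained through all $m-1$ eliminations, of no estimate of $\mu(w)$, and of no lower bound for random matrices.

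Much of the literature is concerned with avoiding the growth. Deletion rules based on supports are due to Chernikov [3], Kohler [8] and Imbert [5]. Singly exponential variants are analyzed by Jing, Moreno Maza and Talaashrafi [6] and by Promies, Nalbach, Ábrahám and Kobialka [11]. Khanna [7] reports large savings from a good order of elimination when redundant inequalities are also removed. Theorem 6.2 shows that, for normal matrices in its range and with no deletions, no choice of order lowers even the base $m/4$ by a constant factor. Our lower bounds concern the method; the number of extreme half-lines is only singly exponential.

Several ideas in the proofs come from elsewhere. The count in Theorem 4.1 is a planar argument of the kind used by Boros and Füredi [2] for triangles containing a deep point. Lemma 5.2 is a linearity test in the spirit of Blum, Luby and Rubinfeld [1]. The factorization $A=HR$ is Bartlett's decomposition, and (6.3) is a routine use of [4]. Theorem 8.1 below rests on a formula of Lovász [9].

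We have not found the exact maximum in Theorem 3.1 when $m$ is not a power of $2$, nor treated the range $n/m\to\frac12$ in Theorem 6.2. The arguments of Sections 5 and 6 require very large $m$, whereas those of Sections 3 and 4 do not.

## 8. APPLICATIONS

### (i) Deleting Repeated Vectors

Since repetitions are so numerous, one might hope to control the method by keeping one copy of each multiplier after every step. This leaves exactly the set of distinct vectors of $F_n$. To count them we need a bound on the repetitions of all vectors, extreme or not.

**Theorem 8.1**

If $A$ is generic, no vector occurs in $F_n$ more than $U_n(n+1)$ times. Consequently, in the setting of Theorem 6.2, with probability tending to $1$ every order of elimination produces at least

$$\left(\frac{(1-5/\log m)\,m}{n+1}\right)^{2^n}\geq2^{2^n}$$

distinct multipliers.

**Proof:**

We use Lovász's formula [9]; a full proof for generic hyperplanes is given by Raz and Wigderson [12]. Let a finite family of nonzero subspaces of $\mathbb R^m$ be defined over a subfield, and let $h$ have entries algebraically independent over that subfield. Then the intersections of the subspaces with $h^\perp$ span a space of dimension

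$$\min\sum_a(\dim V_a-1).$$

Here the minimum is over partitions of the family into classes, and $V_a$ is the span of class $a$.

We show by induction on $l$ that a subspace of dimension $j\geq1$ contains at most $U_l(j+l)$ entries of $F_l$. This is clear for $l=0$.

Consider the entries of $F_{l+1}$ in such a subspace. Each spans the intersection of $h_{l+1}^\perp$ with the plane of its two parents. By the formula, these planes fall into classes whose spans have dimensions $j_a+1$, with $j_a\geq1$ and $\sum j_a\leq j$. The span of class $a$ contains at most $U_l(j_a+l+1)$ entries of $F_l$. So the class accounts for at most $U_{l+1}(j_a+l+1)$ pairs of opposite sign.

The function $U_{l+1}(s+l+1)/s$ is nondecreasing for $s\geq1$, because $(2^{l+1}-1)s\geq l+1$. The total is therefore at most $U_{l+1}(j+l+1)$, which completes the induction.

Taking $j=1$ gives the first assertion. Dividing the lower bound of Theorem 6.2 by $U_n(n+1)$ gives the second.

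Q.E.D.

### (ii) Counting Nonzero Components

The quicker of Kohler's two rules [8, Theorem 5.3] deletes, after the $l$th elimination, every vector with more than $l+1$ nonzero components. We call it the *counting rule*. He observes that it suffices for nondegenerate problems, and for other problems he advises adding his second rule from time to time. The next theorem shows that a single repeated column can make some such addition necessary.

**Theorem 8.2**

For each $n\geq2$ there is an $(n+1)\times n$ matrix of rank $n-1$ with the following properties. Its cone $C$ has two extreme half-lines. Elimination in the order $x_1,\ldots,x_n$, with the counting rule applied and repeated vectors deleted after every step, ends with at least

$$2^{\binom{n-1}{\lfloor(n-1)/2\rfloor}}$$

vectors.

**Proof:**

Put $r=n-1$ and $p=\lfloor r/2\rfloor$. Form groups of rows numbered $0,\ldots,r$. Group $i$ consists of the row

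$$(-1)^i(1,i,\ldots,i^{r-1}),$$

taken twice if $i=p$ and once otherwise.

For an interval $J=\{j,\ldots,j+l\}$, choose one row from each of its groups. On the first $l$ columns these rows have rank $l$, and their dependency has the positive coefficients $\binom l{i-j}$. If $l<r$, this dependency takes the value $(-1)^{j+l}\,l!$ on column $l+1$. Perturb the matrix to a generic matrix $A'$, so slightly that all these ranks and signs are preserved.

Let $P(J)$ be the set of nonnegative vectors of sum $1$ which are supported on the groups of $J$ and annihilate the first $l$ columns of $A'$. It is a point if $p\notin J$. If $p\in J$, it is the segment between the two dependencies just described. In either case every vector of $P(J)$ has positive mass on each group of $J$ and, if $l<r$, has sign $(-1)^{j+l}$ on column $l+1$.

Define sets $E(J)\subseteq P(J)$ as follows. For one group, take its unit vectors. For $l\geq1$, let $J'$ and $J''$ be $J$ without its last and its first element respectively, and put

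$$E(J)=\{u\circ v\mid u\in E(J'),\ v\in E(J'')\}.$$

The signs on column $l$ are opposite, so these combinations are formed by the method.

We claim that different pairs give different vectors. The planes spanned by such pairs are defined over the field generated by the first $l-1$ columns. Two different planes meet in at most a line defined over that field, and no such line annihilates column $l$. So if $u\circ v=u'\circ v'$, the two planes coincide and $u,v,u',v'$ lie on one affine line. That line has only one point with zero mass on the first group of $J$, so $v=v'$. The last group gives $u=u'$ in the same way.

Thus $|E(J)|=|E(J')|\,|E(J'')|$. By Pascal's rule,

$$\log_2|E(\{0,\ldots,r\})|=\binom rp.$$

Now let $A$ be $A'$ with its first column written twice. Its cone is generated by the segment $P(\{0,\ldots,r\})$. The first elimination produces vectors with two nonzero components, and the second changes nothing. For $l\geq2$ the vectors of $E(J)$ appear at elimination $l+1$ and have at most $l+2$ nonzero components. The counting rule deletes none of them.

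Q.E.D.
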